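# A Short Proof of the Agreement Bound for Bandits with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bandit problem with expert advice, agreement among the experts makes learning easier. McMahan and Streeter [MS09] proved that their algorithm NEXP has expected regret at most $2\sqrt{(e-1)SG\ln M}$, where $M$ is the number of experts, $G$ bounds the reward of the best one, and $S$ measures their disagreement. We give a short, self-contained proof of this theorem, with the same algorithm, parameter and constant. On every run, the error in the exponential update telescopes to the log-weight of a single expert and is absorbed by the potential. No second moment has to be estimated, and only one expectation is computed. With a fixed mixture in place of NEXP's linear program, the error cancels within each round, and the bound improves to $\sqrt{2SG\ln M}$.

## 1 Introduction

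A learner with expert advice repeatedly consults $M$ experts, picks one of $A$ actions, and sees the reward of that action alone. It aims to earn nearly as much as the best expert. If that expert earns at most $G$, the EXP4 algorithm of Auer *et al.* [ACBFS02] has regret $\mathcal{O}(\sqrt{AG\ln M})$. McMahan and Streeter [MS09] replaced $A$ by a parameter $S\le\min\{A,M\}$ that is small when the experts give similar advice.

Later work obtained agreement bounds by short arguments, but for a different algorithm and with the number of rounds $T$ in place of $G$ (see Table 1). The distinction matters when rewards are rare. Here we prove the original statement.

Our proof follows one number per round: the largest increase in any expert's log-weight. This number controls the error made in linearizing the update. It is also at most $S$ times the increase in the log-weight of one fixed expert. The errors therefore sum to a small multiple of the potential itself.

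| Alg | Bound | Reference |
|---|---|---|
| EXP4, rewards | $2.63\sqrt{AG\ln M}$ | [ACBFS02] |
| EXP4, losses | $\mathcal{O}(\sqrt{ST\ln M})$ | [LS20] |
| NEXP(LP-Mix) | $2.63\sqrt{SG\ln M}$ | [MS09]; reproved as Theorem 2 |
| NEXP(Half-Mix) | $1.42\sqrt{SG\ln M}$ | Theorem 3 |

Table 1: Upper bounds on expected regret.

Section 2 fixes notation and states the result, and Section 3 discusses earlier work. Section 4 contains the algorithm and all proofs, which use no outside results.

## 2 Preliminaries

On round $t=1,\dots,T$, expert $i$ recommends a distribution $e_{i,t}$ on a finite action set $\mathcal{A}$. The learner sees the advice, draws an action $a_t$, and receives $r_t(a_t)$, where $r_t:\mathcal{A}\to[0,1]$. The advice and rewards are arbitrary sequences chosen before play. Write

$$G_{\text{OPT}}=\max_i\sum_t e_{i,t}\cdot r_t,\qquad G_{\text{ALG}}=\sum_t r_t(a_t),\qquad \text{Regret}=G_{\text{OPT}}-G_{\text{ALG}}.$$

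Disagreement is measured by the upper envelope of the advice and its total mass,

$$\bar e_t(a)=\max_i e_{i,t}(a),\qquad s_t=\sum_a\bar e_t(a).$$

Fix bounds $S\ge\max_t s_t$ and $G\ge G_{\text{OPT}}$. To exclude trivial cases, assume $M\ge2$ and $G>0$.

NEXP includes the *envelope expert* $e_{0,t}=\bar e_t/s_t$ in its pool, and as in [MS09] this expert is counted in $M$. Since $s_t\ge1$, adding it leaves $\bar e_t$ unchanged.

**The Main Result** We prove Theorem 3 of [MS09], restated below as Theorem 2: with the parameter given there, NEXP(LP-Mix) satisfies

$$E[\text{Regret}]\le2\sqrt{(e-1)SG\ln M}.$$

**Comparison to Previous Proofs** The original proof carries a weighted sum of squared reward estimates through the analysis. To control that sum, it introduces a second estimator indexed by actions, computes its expectation, identifies the result with the true reward of the envelope expert, and compares that reward with $G_{\text{OPT}}$. We replace these steps by the fact that one weight is at most the sum of all weights. We keep from [MS09] the log-weight potential, the feasible mixture for the linear program, and the final tuning. Our scalar estimate is the usual quadratic bound on the exponential, applied to one number per round.

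## 3 Related Work

Lattimore and Szepesvári [LS20, Theorem 18.3] show that loss-based EXP4 has regret $\mathcal{O}(\sqrt{\sum_t s_t\ln M})$. Eldowa *et al.* [ECMR23, ECMR24] replace $s_t$ by finer measures of disagreement. The shortest earlier proofs of an agreement bound that we know are of this type. They combine a second-order inequality for exponential weights with computations of the first and second moments of the loss estimates. They do not analyze NEXP, and they do not give the dependence on $G$, because small rewards become large losses.

The closest precedents for our Lemma 1 are the high-probability analyses of EXP3.P [ACBFS02] and EXP4.P [BLLRS11, Lemma 4]. They prove inequalities valid on every run by charging second-order terms to the largest optimistic reward estimate, in the second case through a uniform expert. We use the same idea of absorbing the error before taking expectations. For NEXP it takes a particularly simple form, since the error is bounded by an increment of a log-weight that the algorithm already maintains.

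Theorem 3 lets the exploration mass pay for the error of the update. An idea of this kind appears in Audibert and Bubeck's analysis of reward-based EXP3 [AB10]. The scalar inequality we use for that theorem is classical, and Neu [Neu15] uses an equivalent form to analyze implicit exploration.

## 4 Algorithms and Analysis

Figure 1 recalls NEXP. We omit the subscript $t$ when the round is clear.

> **Algorithm NEXP** (parameter $\alpha>0$ and an exploration rule)
>
> Start with $w_{i,1}=1$ for each of the $M$ experts. On round $t$:
>
> 1. Set $W_t=\sum_i w_{i,t}$, $\;q_i=w_{i,t}/W_t$ and $\tilde p=\sum_i q_ie_i$.
> 2. Obtain a distribution $p$ from the exploration rule, and play $a_t\sim p$.
> 3. For each $i$, set $x_i=\alpha\,e_i(a_t)\,r(a_t)/p(a_t)$ and $w_{i,t+1}=w_{i,t}\exp(x_i)$.

Figure 1: The algorithm of [MS09].

**Exploration Strategies** The main theorem concerns the first of the following two rules.

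*LP-Mix* [MS09]: over distributions $p$ and numbers $c$, maximize $c$ subject to the coordinatewise constraints $p\ge\alpha\bar e$ and $p\ge c\,\tilde p$. Return an optimal $p$.

*Half-Mix*: return $p=(1-\alpha s_t/2)\,\tilde p+(\alpha/2)\,\bar e$.

We first bound the final weight in terms of the reward actually collected.

**Lemma 1** *If $0<\alpha\le1/S$, then every run of NEXP(LP-Mix) satisfies*

$$\bigl(1-(e-1)\alpha S\bigr)\ln W_{T+1}\le\alpha\,G_{\text{ALG}}+\ln M.$$

**Proof:** Fix a round and let $c=1-\alpha S$. The mixture $(1-\alpha s_t)\tilde p+\alpha\bar e$ is feasible with this $c$, so the optimal $p$ satisfies

$$p\ge\alpha\bar e\qquad\text{and}\qquad p\ge c\,\tilde p. \tag{1}$$

From here on, evaluate $r,p,\tilde p,\bar e$ at the played action. Let $\bar x=\max_i x_i=\alpha\bar e\,r/p$. Write $\exp(x)=1+x\varphi(x)$, where $\varphi(x)=\sum_{n\ge0}x^n/(n+1)!$ is increasing and convex for $x\ge0$. Since $\ln u\le u-1$,

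$$\ln\frac{W_{t+1}}{W_t}\le\sum_i q_ix_i\,\varphi(x_i)\le\alpha r\,\frac{\tilde p}{p}\,\varphi(\bar x). \tag{2}$$

By (1), $\bar x\le1$. As $\varphi(0)=1$ and $\varphi(1)=e-1$, convexity gives $\varphi(\bar x)\le1+(e-2)\bar x$. The definition of the envelope expert gives $\bar x=s_tx_0\le Sx_0$. Multiplying (2) by $c$, and using $c\,\tilde p\le p$ and $r\le1$, we obtain

$$c\ln\frac{W_{t+1}}{W_t}\le\alpha r+(e-2)\alpha S\,\ln\frac{w_{0,t+1}}{w_{0,t}}.$$

Both logarithms telescope, so

$$c\ln\frac{W_{T+1}}{M}\le\alpha\,G_{\text{ALG}}+(e-2)\alpha S\,\ln w_{0,T+1}.$$

The lemma follows from $w_{0,T+1}\le W_{T+1}$ and $c\le1$. ■

**Theorem 2 ([MS09, Theorem 3])** *With $\alpha=\min\bigl\{1/S,\ \sqrt{\ln M/((e-1)SG)}\bigr\}$, NEXP(LP-Mix) satisfies*

$$E[\text{Regret}]\le2\sqrt{(e-1)SG\ln M}.$$

**Proof:** If $G\le(e-1)S\ln M$, the claim follows from $\text{Regret}\le G$. Otherwise $\alpha$ is the second term in the minimum, and $(e-1)\alpha S<1$.

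Let $k$ be a best expert. Since $p$ is positive wherever $e_k$ is, the mean of $x_k$ given the past is $\alpha\,e_{k,t}\cdot r_t$. Hence

$$E[\ln W_{T+1}]\ge E[\ln w_{k,T+1}]=\alpha\,G_{\text{OPT}}. \tag{3}$$

Taking expectations in Lemma 1 and dividing by $\alpha$ gives

$$E[\text{Regret}]\le(e-1)\alpha SG+\frac{\ln M}{\alpha}=2\sqrt{(e-1)SG\ln M}.\qquad■$$

This completes the proof of the main theorem. It used the exploration rule only through (1), so it also covers the other two rules studied in [MS09]. For uniform exploration over actions take $S=A$, and for uniform exploration over experts take $S=M$, with exploration rate $\alpha S$ in both cases.

**A Sharper Bound for a Fixed Mixture** LP-Mix guarantees that $p$ dominates an exploitation term and an exploration term separately. Under Half-Mix, $p$ is the sum of two such terms, and the extra room cancels the factor $\varphi(\bar x)$ in (2).

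**Theorem 3** *Suppose $G>\frac12S\ln M$, and let $\alpha=\sqrt{2\ln M/(SG)}$. For any pool of $M$ experts, with or without the envelope expert, NEXP(Half-Mix) satisfies*

$$E[\text{Regret}]\le\sqrt{2SG\ln M}.$$

For smaller $G$, every algorithm meets this bound, since $\text{Regret}\le G$.

**Proof:** The hypothesis makes $c=1-\alpha S/2$ positive, so Half-Mix returns a distribution. At the played action,

$$1-\frac{\bar x}{2}\ge\frac{p-\alpha\bar e/2}{p}\ge\frac{c\,\tilde p}{p}>0.$$

The last inequality holds because some expert gives that action positive probability and all weights are positive. Since $(n+1)!\ge2^n$, we have $\varphi(\bar x)\le1/(1-\bar x/2)\le p/(c\,\tilde p)$. Inequality (2) holds for any exploration rule, and now gives

$$c\ln\frac{W_{t+1}}{W_t}\le\alpha r.$$

Sum over rounds and apply (3), whose proof is unchanged. This yields $E[\text{Regret}]\le\alpha SG/2+(\ln M)/\alpha=\sqrt{2SG\ln M}$. ■

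**The Role of the Envelope Expert** For LP-Mix, Lemma 1 is false if the envelope expert is removed. Take two actions with rewards $1$ and $0$, and let $\alpha=1/(eM)$. Consider the run on which the first action is always drawn. On each round of this run, let one expert of least weight recommend the first action and all others the second. This specifies a fixed instance with $S=2$.

Only a least weight ever grows, and by a factor of at most $e$, so all weights stay within a factor $e$ of one another. The least normalized weight $q$ thus lies in $[\alpha,e\alpha]$, and LP-Mix returns $p=\tilde p$. Therefore

$$\frac{W_{t+1}}{W_t}=1+q\bigl(\exp(\alpha/q)-1\bigr)\ge1+\alpha+\frac{\alpha^2}{2q}\ge1+1.18\,\alpha.$$

For large $M$ we have $(1-2(e-1)\alpha)\ln(1+1.18\alpha)>\alpha$. Since $G_{\text{ALG}}=T$ on this run, the inequality of Lemma 1 fails for large $T$.

## 5 Conclusions

The regret bound of McMahan and Streeter follows from one telescoping inequality and the unbiasedness of the best expert's reward estimate. The proof also explains the envelope expert: under LP-Mix, its log-weight bounds the accumulated error of the update. Under Half-Mix, exploration pays for that error on each round, so the expert can be dropped and the constant falls from $2\sqrt{e-1}$ to $\sqrt2$.
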